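# How small can oscillations of empirical distribution functions be under dependence?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far dependence can reduce the oscillations of an empirical process when the one-step predictive densities are uniformly bounded in the Hölder–Zygmund class of order $s>0$. The least possible almost sure order of the Kolmogorov distance is $(\log n/n)^{(s+1)/(2s+1)}$. For bandwidths $n^{-\beta}$ with $1/(2s+1)<\beta<1$, the least possible lower limit of the normalized oscillation modulus is $\{2-(1-\beta)/(2s\beta)\}^{1/2}$, which is below Stute's constant $\sqrt2$. The lower bounds need neither stationarity nor mixing. Each is attained by a stationary causal process with any prescribed sufficiently smooth marginal density. We also show that a gain over Stute's constant forces abnormally large oscillations at larger bandwidths.

## 1. Introduction

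Let $X_1,X_2,\ldots$ be real random variables adapted to a filtration $(\mathcal F_k)_{k\ge0}$, and suppose that $X_k$ has a conditional, or predictive, density $p_k$ given $\mathcal F_{k-1}$. The main example is a stationary causal process
$$X_k=g(\xi_k),\qquad \xi_k=(\ldots,\varepsilon_{k-1},\varepsilon_k),\tag{1.1}$$
with independent and identically distributed (iid) innovations $\varepsilon_i$ and $\mathcal F_k=\sigma(\xi_k)$. Let $F$ be a distribution function with density $f$. In the stationary case it is the marginal law. With $F_n$ the empirical distribution function of $X_1,\ldots,X_n$, put
$$G_n=\sqrt n\,(F_n-F),\qquad \Delta_n(b)=\sup_{|x-y|\le b}|G_n(x)-G_n(y)|.$$
For iid uniform variables, Stute [13] proved that
$$\Delta_n(b_n)\big/\sqrt{b_n\log b_n^{-1}}\to\sqrt2\quad\text{almost surely}\tag{1.2}$$
for a range of bandwidths that includes $b_n=n^{-\beta}$, $0<\beta<1$. See also Chapter 14 in [12].

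Wu [14] considered processes (1.1) whose predictive densities are bounded and satisfy a short-range dependence condition in a Sobolev norm. For the bandwidths just mentioned he obtained $\Delta_n(b_n)=O_{\rm a.s.}(\sqrt{b_n\log n})$, and he regarded this rate as optimal because it matches (1.2). This raises a question. If we keep the smoothness of the predictive densities and allow arbitrary dependence, does independence give the smallest oscillations?

We show that it does not, and we find the minimum. Above a critical bandwidth, dependence can improve the rate. Below it the rate cannot be improved, but the constant in (1.2) can, and we determine by exactly how much.

The closest earlier work concerns adaptive sampling. Kakutani's splitting scheme halves the limiting fluctuations of $G_n$ [11]. Dwivedi et al. [4] thin a uniform sequence so that $\sup|F_n-F|=O_{\rm a.s.}(n^{-1}\log^3n)$, and Ezeunala et al. [5] reach $n^{-1}\log^2n$ with high probability. McNulty and Raban [9] study a self-balancing sampler on a finite set. These schemes have discontinuous predictive densities or a finite state space. We know of no earlier determination of what smooth predictive densities allow.

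Section 2 states the results and Section 3 proves them. Section 4 compares them with the independent case and lists some open problems.

## 2. Main results

Fix $s>0$ and let $m=\lfloor s\rfloor+1$. For a continuous function $u$ on $\mathbb R$, let $\nabla_t^mu$ be its $m$th difference with step $t$, and set
$$\|u\|_{(s)}=\|u\|_\infty+\sup_{t>0}t^{-s}\|\nabla_t^mu\|_\infty .$$
This is the Hölder–Zygmund norm. For noninteger $s$ it is equivalent to the usual Hölder norm. We assume throughout that $\|f\|_{(s)}<\infty$, and we write $\bar f=\max f$. The only other assumption in our lower bounds is that, for some constant $L$,
$$\|p_k\|_{(s)}\le L\quad\text{almost surely, for all }k.\tag{2.1}$$
For example, (2.1) holds if $X_k$ is the sum of $\varepsilon_k$ and any function of $\xi_{k-1}$, and the density of $\varepsilon_k$ has finite norm.

For the constructions we assume that
$$f\text{ has bounded continuous derivatives up to order }m.\tag{2.2}$$
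Given $\delta>0$, we say that $(X_k)$ belongs to $\mathcal P(f,\delta)$ if every $X_k$ has density $f$ and $\|p_k-f\|_{(s)}\le\delta$ almost surely. Such a sequence satisfies (2.1). The critical bandwidth is
$$h_n=(\log n/n)^{1/(2s+1)}.$$

**Theorem 2.1.** *(i) Under (2.1) there is a constant $c=c(s,L,f)>0$ such that*
$$\liminf_{n\to\infty}\Delta_n(h_n)/\sqrt{h_n\log n}\ge c\quad\text{almost surely.}$$
*(ii) Under (2.2), for every $\delta>0$ there is a process (1.1) in $\mathcal P(f,\delta)$ such that*
$$\sup_x|G_n(x)|=O_{\rm a.s.}\big(\sqrt{h_n\log n}\big).$$

For the process in (ii), $\Delta_n(b)$ is therefore of exact order $\sqrt{h_n\log n}$ simultaneously for all $b\ge h_n$. Moreover
$$\sup_x|F_n(x)-F(x)|\asymp(\log n/n)^{(s+1)/(2s+1)}\quad\text{almost surely,}$$
and no sequence satisfying (2.1) has a smaller order, even along a subsequence.

We next consider smaller bandwidths. Assume that
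$$b_n=o(h_n)\quad\text{and}\quad b_n=n^{-\beta+o(1)}\ \text{ for some }\beta<1,\tag{2.3}$$
so that $\beta\ge1/(2s+1)$. Define
$$T_n=\frac{\Delta_n(b_n)}{\sqrt{\bar f\,b_n\log b_n^{-1}}},\qquad \kappa=\Big(2-\frac{1-\beta}{2s\beta}\Big)^{1/2}\in[1,\sqrt2).$$

**Theorem 2.2.** *Assume (2.3).*

*(i) Under (2.1), $\liminf T_n\ge\kappa$ almost surely.*

*(ii) Under (2.2), for every $\delta>0$ there is a process (1.1) in $\mathcal P(f,\delta)$, depending on $(b_n)$, with $\liminf T_n=\kappa$ almost surely.*

*(iii) Under (2.2), if $b_n=n^{-\beta}$, then for every $\delta>0$ there is a sequence in $\mathcal P(f,\delta)$, not necessarily stationary, with $T_n\to\kappa$ almost surely.*

The form of $\kappa$ can be explained as follows. To alter an increment over an interval of length $b_n$ appreciably, the average predictive density must move by about $\{\log n/(nb_n)\}^{1/2}$. A perturbation of this height and of smoothness $s$ is nearly constant on distances much shorter than
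$$R_n=\{\log n/(nb_n)\}^{1/(2s)}\ \ge h_n.$$
It can remove part of an isolated peak, but it cannot reduce the gap between a peak and a nearby trough. The constant $\kappa$ measures half of the largest such gap.

The next result shows that every gain over $\sqrt2$ has a cost.

**Theorem 2.3.** *Assume (2.1) and (2.3). For every $\eta_0>0$ there is $c>0$ such that, almost surely for all large $n$, the inequality $T_n\le\sqrt2-\eta_0$ implies*
$$\Delta_n(t)\ge c\,(t/b_n)\sqrt{b_n\log n}\quad\text{for all }t\in[b_n,R_n].\tag{2.4}$$

Since $\Delta_n(t)\le\lceil t/b_n\rceil\Delta_n(b_n)$, the bound (2.4) is sharp up to the constant. It exceeds the order under independence by the factor $\sqrt{t/b_n}$.

## 3. Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $n$. "Eventually" means almost surely for all large $n$. For a function $H$ and an interval $I=(x,y]$, write
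$$H(I)=H(y)-H(x),\qquad [H]_b=\sup_{|I|\le b}|H(I)|.$$
Put $D_n=n(F_n-F)$, so that $[D_n]_b=\sqrt n\,\Delta_n(b)$.

For a bandwidth $b=b_n=n^{-\beta+o(1)}\le h_n$ with $\beta<1$, let
$$A=\Big(\frac{\log n}{nb}\Big)^{1/2},\quad \sigma=nbA=\sqrt{nb\log n},\quad r=\frac{1-\beta}{2s},\quad \lambda=\sqrt{2\beta-r}.$$
Then $0<r\le\beta$ and $\lambda=\kappa\sqrt\beta$. With $R=A^{1/s}=n^{-r+o(1)}$ we have
$$b/R=(b/h_n)^{1+1/(2s)},\qquad T_n\sim[D_n]_b\big/\big(\sigma\sqrt{\beta\bar f}\big).\tag{3.1}$$

We start with the lower bounds, so assume (2.1). Conditional expectation preserves (2.1), so we may use the natural filtration. We apply the soft local time representation of Popov and Teixeira [10, Proposition 4.3]; see also [2]. It provides a copy of $(X_k)$, a unit rate Poisson process $\Pi$ on $\mathbb R\times(0,\infty)$, and iid standard exponential variables $E_k$ with the following property. For every $n$, the variables $X_1,\ldots,X_n$ are the abscissae of the points of $\Pi$ on or below the graph of $\sum_{k\le n}E_kp_k$. Put
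$$w=w_n=n^{-1}\sum_{k\le n}E_kp_k-f.$$
By the law of large numbers, $\|w\|_{(s)}\le L':=2L+\|f\|_{(s)}$ eventually. We shall use no other property of $w$.

Fix $\eta\in(0,1/2)$ and a compact interval $J$ on which $f\ge(1-\eta)\bar f$. Let $a_n=\max_J|w|$. For an interval $I\subset J$ and $|v|\le\bar f/2$, define
$$Z(I,v)=\Pi\{(x,y):x\in I,\ y\le n(f(x)+v)\}-n\int_I(f+v).$$
Eventually, for all such $I$ and $v$,
$$\begin{aligned}|Z(I,0)|&\le C\big(\sqrt{n|I|\log n}+\log n\big),\\ |Z(I,v)-Z(I,0)|&\le C\big(\sqrt{n|I||v|\log n}+\log n\big).\end{aligned}\tag{3.2}$$
When $v$ and the endpoints of $I$ lie on grids of mesh at most $1/n$, this follows from Bernstein's inequality for Poisson variables and the Borel–Cantelli lemma. The general case follows by monotonicity of the counts, since rounding changes their means by $O(1)$. Monotonicity also gives
$$w\ge v\text{ on }I\quad\Longrightarrow\quad D_n(I)\ge Z(I,v)+n|I|v,\tag{3.3}$$
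and the same implication with both inequalities reversed.

**Lemma 3.1.** *Let $\alpha=\min(s,1/2)$. There are $C,\theta>0$ such that eventually the following hold.*

*(a) If $a_n\le a\le L'$, $a>0$ and $x,y\in J$, then $|w(x)-w(y)|\le Ca\,(|x-y|a^{-1/s})^\alpha$.*

*(b) If $0<v\le\min(a_n,\bar f)$ and $\log n/n\le t\le\theta v^{1/s}$, then $[D_n]_t\ge ntv/2-C\sqrt{nt\log n}$.*

*Proof.* The $m$th modulus of smoothness of $w$ on $J$ satisfies
$$\omega_m(u)\le\min(2^ma,L'u^s)\le Ca(ua^{-1/s})^\alpha.$$
This proves (a) when $m=1$. For $m\ge2$, insert it in Marchaud's inequality [3, Chapter 2, Theorem 8.1],
$$\omega_1(t)\le Ct\Big\{\int_t^{|J|}\omega_m(u)u^{-2}\,du+a/|J|\Big\}.$$

For (b), apply (a) with $a=a_n$ near a point where $|w|=a_n$. If $\theta$ is small, we obtain an interval $I\subset J$ of length $t$ on which $w\ge v/2$ throughout or $w\le-v/2$ throughout. Now use (3.3) and (3.2). □

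**Lemma 3.2.** *Let $\ell=n^{-r+o(1)}\ge2b$. Eventually the following hold.*

*(a) Some subinterval of $J$ of length $\ell$ contains intervals $I,I'$ of length $b$ with*
$$\min\{Z(I,0),-Z(I',0)\}\ge(1-\eta)\lambda\sigma\sqrt{\bar f}.$$
*(b) Some $I\subset J$ of length $b$ has $Z(I,0)\ge(1-\eta)\sigma\sqrt{2\beta\bar f}$.*

*Proof.* For $|I|=b$, the variable $Z(I,0)$ is centered Poisson with variance between $(1-\eta)\bar fnb$ and $\bar fnb$. Also $\sigma=o(nb)$. The moderate deviation estimate for the Poisson law gives, for fixed $z>0$ and either sign,
$$\mathbb P\big\{\pm Z(I,0)\ge(1-\eta)z\sigma\sqrt{\bar f}\big\}\ge n^{-(1-\eta)z^2/2+o(1)}.\tag{3.4}$$
Disjoint intervals give independent variables. Part (b) follows by taking $z^2=2\beta$ and $n^{\beta+o(1)}$ disjoint intervals.

For (a), take $n^{r+o(1)}$ disjoint cells of length $\ell$ in $J$. Each half of a cell contains $\lfloor\ell/(2b)\rfloor=n^{\beta-r+o(1)}$ disjoint intervals of length $b$. Look for $I$ in the left half and for $I'$ in the right half. By (3.4) with $z=\lambda$, a cell succeeds with probability at least
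$$\tfrac14\min\{1,\ n^{2\beta-2r-(1-\eta)\lambda^2+o(1)}\}=\tfrac14\min\{1,\ n^{-r+\eta\lambda^2+o(1)}\}.$$
Hence all cells fail with probability at most $\exp\{-n^{\min(r,\eta\lambda^2)+o(1)}\}$, which is summable. □

**Lemma 3.3.** *There is $c_1=c_1(\eta,s,L,f)\in(0,1)$ such that, if $b\le c_1h_n$, then eventually*
$$[D_n]_b\ge\big\{(1-\eta)\lambda\sqrt{\bar f}-\eta\big\}\sigma .$$

*Proof.* Since $\lambda^2<2$, it suffices to consider those $n$ with $[D_n]_b\le\sigma\sqrt{2\bar f}$. Let $C_1$ be a large constant. If $a_n\ge C_1A$, then Lemma 3.1(b) with $v=C_1A$ and $t=b\le R$ gives $[D_n]_b\ge(C_1/2-C)\sigma$, a contradiction. Thus $a_n<C_1A$.

By Lemma 3.1(a), there is $\theta_1>0$ such that $w$ varies by at most $\eta A$ on every subinterval of $J$ of length $\ell=\theta_1R$. By (3.1), $\ell\ge2b$ if $c_1$ is small. Take $I,I'$ from Lemma 3.2(a). Then $v\le w\le v+\eta A$ on $I\cup I'$ for some $v=O(A)$. By (3.3) and (3.2),
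$$\begin{aligned}2[D_n]_b\ge D_n(I)-D_n(I')&\ge Z(I,v)-Z(I',v+\eta A)-\eta\sigma\\&\ge2(1-\eta)\lambda\sigma\sqrt{\bar f}-\eta\sigma-o(\sigma).\qquad\square\end{aligned}$$

We now prepare the constructions, and assume (2.2). We first construct variables $Y_k$ in $[0,1]$ with uniform marginals and predictive densities $q_k\le2$. Then we put $X_k=F^{-1}(Y_k)$. Functions on $[0,1)$ are extended with period one. Let
$$D_n^Y(x)=\sum_{k\le n}(\mathbf 1_{Y_k\le x}-x),\qquad 0\le x<1.$$
Since $D_n=D_n^Y\circ F$,
$$\sup|D_n|\le[D_n^Y]_1,\qquad [D_n]_b\le[D_n^Y]_{\bar fb}.\tag{3.5}$$
The predictive density of $X_k$ is $f\cdot(q_k\circ F)$. The following lemma controls its smoothness.

**Lemma 3.4.** *Say that $u$ is of type $(a,\rho)$, where $\rho\le1$, if $\|u^{(i)}\|_\infty\le a\rho^{s-i}$ for $0\le i\le m$. In that case $\|f\cdot(u\circ F)\|_{(s)}\le Ca$. The same bound holds for $u=\sum_{j\ge1}u_j$ if $u_j$ is of type $(a,2^{-j})$. Here $C=C(s,f)$.*

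*Proof.* By the chain rule, $\tilde u=f\cdot(u\circ F)$ is of type $(Ca,\rho)$. Hence
$$\|\nabla_t^m\tilde u\|_\infty\le Ca\rho^s\min\{1,(t/\rho)^m\}.$$
Because $0<s<m$, this is at most $Cat^s$, and so is its sum over $\rho=2^{-j}$. □

Following [14], we split $D_n^Y$ into a martingale and a differentiable part:
$$D_n^Y(x)=\sum_{k\le n}d_k(x)+\sum_{k\le n}\int_0^x(q_k-1),\qquad d_k(x)=\mathbf 1_{Y_k\le x}-\int_0^xq_k.\tag{3.6}$$
Write $M_{k,l}=\sum_{k<i\le l}d_i$. Freedman's inequality [6] states that if martingale differences $e_k$ are bounded by $B$, and their conditional variances sum to at most $v$, then
$$\mathbb P\Big(\Big|\sum e_k\Big|\ge y\Big)\le2\exp\Big\{-\frac{y^2}{2v+2By/3}\Big\}.\tag{3.7}$$
The next lemma is a variant of Lemma 3.3 in [14].

**Lemma 3.5.** *Let $k$ range over at most $n$ consecutive integers, and let $e_k=d_k-\tilde d_k$ be uniformly bounded periodic martingale differences. Suppose that either the $\tilde d_k$ are also of the form (3.6), for another sequence with predictive densities at most $2$, or they have Lipschitz constants $O(n)$. Suppose that the conditional variances of $e_k(I)$ sum to at most $v$ whenever $|I|\le b$, where $b\le1$. Then, with probability $1-O(n^{-3})$,*
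$$\Big[\sum e_k\Big]_b\le C\big(\sqrt{v\log n}+\log n\big).$$

*Proof.* Apply (3.7) and a union bound to the intervals with endpoints in $n^{-5}\mathbb Z$. With probability $1-O(n^{-3})$, no cell of this grid contains two observations from the same sequence. On that event $\sum e_k$ varies by $O(1)$ in each cell. □

The last lemma shows that a smooth correction can reduce $[M_{0,n}]_b$ to $\lambda\sigma$, up to a small relative error. Put
$$K=\lceil\log n\rceil,\qquad \rho=(K^4A)^{1/s}=n^{-r+o(1)}\ge b.$$
Let $\mathcal C_n$ consist of the smooth periodic functions $\psi$ with $\psi(0)=0$ and
$$\|\psi^{(i+1)}\|_\infty\le C_0\,nA\rho^{-i},\qquad0\le i\le m.\tag{3.8}$$
Fix a finite ordered subset of $\mathcal C_n$ that approximates each member uniformly to within $1$. For a periodic function $H$, let $\Psi_n(H)$ be the first minimizer of $[H+\psi]_b$ over this subset, and let $\Gamma_n(H)$ be the minimum. Note that
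$$|\Gamma_n(H)-\Gamma_n(H')|\le[H-H']_b.$$

**Lemma 3.6.** *Suppose that $q_k\le2$ and $\sum_{k\le n}q_k\le(1+o(1))n$, where the $o(1)$ is nonrandom and uniform in $x$. If $C_0=C_0(s,\beta)$ is large enough, then for each $\eta>0$ there is $\eta'>0$ such that, for large $n$,*
$$\mathbb P\{\Gamma_n(M_{0,n})>(1+2\eta)\lambda\sigma\}\le n^{-\eta'}.$$

*Proof.* Write $M=M_{0,n}$, $\mu=(1+\eta)\lambda\sigma$ and $N=\lceil K/b\rceil$. Let $\mathcal I$ be the family of nonempty intervals of length at most $b$ with endpoints in $N^{-1}\mathbb Z$. Let $\mathcal I_x$ consist of those contained in $[x-2\rho,x+2\rho]$. For $I\in\mathcal I$, the set of acceptable slopes
$$S_I=\{\gamma\in\mathbb R:\ |M(I)+\gamma|I||\le\mu\}$$
is a compact interval. The sets $S_I$ and $S_{I'}$ are disjoint only if
$$\Big|\frac{M(I)}{|I|}-\frac{M(I')}{|I'|}\Big|>\mu\nu,\qquad\text{where }\nu=\frac1{|I|}+\frac1{|I'|}\in[2/b,\,2N].$$
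The martingale on the left has increments bounded by $\nu$. Its conditional variances sum to at most $(1+o(1))n\nu$. Since $\mu N=o(n)$, inequality (3.7) bounds the probability of this event by
$$2\exp\{-(1-o(1))\mu^2\nu/(2n)\}\le n^{-(1+\eta)^2\lambda^2+o(1)}.$$
Modulo one, there are at most $n^{2\beta-r+o(1)}=n^{\lambda^2+o(1)}$ pairs $I,I'$ that lie in a common $\mathcal I_x$. So, outside an event of polynomially small probability, the intervals $S_I$, $I\in\mathcal I_x$, intersect pairwise for every $x$. They then have a common point. Let $\gamma(x)$ be the common point nearest to zero, so that
$$|\gamma(x)|=\max_{I\in\mathcal I_x}\,(|M(I)|-\mu)^+/|I|.$$

By (3.7), with probability $1-O(n^{-1})$ we have $M(I)^2\le Cn|I|\log n$ for all $I\in\mathcal I$. As $(y-\mu)^+\le y^2/(4\mu)$, this gives $\|\gamma\|_\infty\le CnA$, with $C$ independent of $\eta$. Again by (3.7), for each $x$,
$$\mathbb P\Big\{\max_{I\in\mathcal I_x}|M(I)|>\mu\Big\}\le n^{\beta-r-\lambda^2/2+o(1)}=n^{-r/2+o(1)}.$$
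By Markov's inequality, outside another event of polynomially small probability, $\gamma$ vanishes off a subset of $[0,1]$ of measure at most $n^{-r/4}$. Hence $\bar\gamma=\int_0^1\gamma$ is $o(nA)$.

Let $\phi$ be a fixed smooth probability density on $[-1,1]$, and let $\phi_\rho=\rho^{-1}\phi(\cdot/\rho)$. Define
$$\psi(x)=\int_0^x(\gamma*\phi_\rho-\bar\gamma).$$
Then $\psi\in\mathcal C_n$ if $C_0$ is large. For $I\in\mathcal I$, the number $\psi(I)/|I|+\bar\gamma$ is an average of values $\gamma(x)$ with $x$ within distance $\rho$ of $I$. For each such $x$ we have $I\in\mathcal I_x$, so the average lies in $S_I$. Thus $|M(I)+\psi(I)|\le\mu+o(\sigma)$.

An arbitrary interval of length at most $b$ is a union of at most one member of $\mathcal I$ and at most two intervals of length at most $1/N$. By Lemma 3.5 and (3.8), $[M+\psi]_{1/N}=o(\sigma)$ with probability $1-O(n^{-3})$. Passing to the finite subset of $\mathcal C_n$ costs at most $2$. □

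*Proof of Theorem 2.1.* For (i), apply Lemma 3.3 with a small fixed $\eta$ and $b=c_1h_n$, and use the monotonicity of $\Delta_n$.

For (ii) we apply a bounded restoring force at each dyadic scale. This idea comes from [4], where Haar functions are used. Here the force is smooth, and each scale is driven only by the scales constructed before it. This will give the representation (1.1).

Let $V_j$ be the de la Vallée Poussin kernel, of degree less than $2^{j+1}$, that reproduces trigonometric polynomials of degree at most $2^j$. It satisfies
$$|V_j(y)|\le C\min(2^j,2^{-j}y^{-2})\ \text{ for }|y|\le\tfrac12,\qquad\int_0^1V_j=1,\qquad \int_0^1|V_j|\le3.$$
Let the $\varepsilon_k$ be uniform on $[0,1]$. For a small $\delta_0\in(0,1)$ put
$$v_j=\delta_02^{-j(s+1)},\qquad \chi_j(z)=\max\{-v_j,\min(z,v_j)\}.$$
We define distribution functions $P_k^j$ on $[0,1]$, each a fixed function of $\xi_{k-1}$, by induction on $j$. Start with $P_k^0(x)=x$, and write $d_k^j=\mathbf 1\{\varepsilon_k\le P_k^j\}-P_k^j$. For $j\ge1$ let
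$$e_k^j=V_j*d_k^{j-1}-V_{j-1}*d_k^{j-2},$$
omitting the second term when $j=1$. Let $z_k^j(x)$ be the stationary solution, constructed below, of the scalar recursion
$$z_k^j(x)=z_{k-1}^j(x)-\chi_j(z_{k-1}^j(x))+e_k^j(x).\tag{3.9}$$
Then set
$$W_k^j=-V_{j+1}*\chi_j(z_{k-1}^j),\qquad P_k^j=P_k^{j-1}+W_k^j-W_k^j(0).$$
We have $\|W_k^j\|_\infty\le3v_j$. By Bernstein's inequality for trigonometric polynomials, $(W_k^j)'$ is of type $(C\delta_0,2^{-j})$, with $C=C(s)$. So for small $\delta_0$, each $P_k^j$ and the limit $P_k=P_k^\infty$ have densities in $[1/2,2]$.

The conditional variance of $d_k^i(x)-d_k^i(x-y)$ is at most $2|y|$. By Minkowski's inequality, that of $(d_k^i-V_j*d_k^i)(x)$ is therefore at most $C2^{-j}$. For $i<i'\le\infty$, the conditional variance of $d_k^i(x)-d_k^{i'}(x)$ is at most $|P_k^i(x)-P_k^{i'}(x)|\le C2^{-i}$. It follows that the $e_k^j(x)$ are martingale differences, bounded by $6$, with conditional variances at most $C2^{-j}$.

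We solve (3.9) by the backward scheme of Loynes [8]. Fix $j$ and $x$. Start the recursion from zero at time $-l$, and let $z_k^j(x)$ be the upper limit of its value at time $k$ as $l\to\infty$. This is a fixed measurable function of $(\xi_k,x)$. The map $z\mapsto z-\chi_j(z)$ is continuous, odd, nondecreasing and at most $(z-v_j)^+$. Hence the upper limit satisfies (3.9), and by induction
$$|z_k^j(x)|\le\sup_{l\ge0}\Big\{\Big|\sum_{i=k-l}^ke_i^j(x)\Big|-lv_j\Big\}.$$
Take $t_j=c2^jv_j$ with $c$ small. Then $\mathbb E(e^{\pm t_je_k^j(x)}\mid\xi_{k-1})\le e^{t_jv_j/2}$, so
$$\mathbb E\,e^{t_j|z_k^j(x)|}\le2\sum_{l\ge0}e^{(1-l)t_jv_j/2}\le C2^{j(2s+1)}.$$
In particular $z_k^j$ is almost surely integrable. Put $Q_k^j=V_{j+1}*z_k^j$. Jensen's inequality gives
$$\exp(t_j\|Q_k^j\|_\infty/3)\le C2^j\int_0^1e^{t_j|z_k^j(y)|}\,dy.$$
Thus for $2^j\le n$ and each $k$, with probability $1-O(n^{-3})$,
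$$\|Q_k^j\|_\infty\le C2^{js}\log n,\tag{3.10}$$
where $C$ does not depend on $j$. Since $V_{j+1}$ reproduces $e_k^j$, convolving (3.9) with it yields
$$W_k^j=-e_k^j+Q_k^j-Q_{k-1}^j.\tag{3.11}$$

Let $Y_k=P_k^{-1}(\varepsilon_k)$. By (3.11) and stationarity, $\mathbb EW_k^j=0$, so $Y_k$ is uniform. By Lemma 3.4, $X_k=F^{-1}(Y_k)$ is a process (1.1) in $\mathcal P(f,\delta)$ when $\delta_0$ is small.

Choose $l$ with $2^{-l}\le h_n<2^{1-l}$. The sum $\sum_{j\le l}e_k^j$ telescopes to $V_l*d_k^{l-1}$. By (3.6) and (3.11), up to a term that does not depend on $x$,
$$D_n^Y=\sum_{k\le n}(d_k^\infty-V_l*d_k^{l-1})+\sum_{j\le l}(Q_n^j-Q_0^j)+\sum_{k\le n}\sum_{j>l}W_k^j.$$
The first sum has summands with conditional variances $O(h_n)$, so by Lemma 3.5 its oscillation is eventually $O(\sqrt{nh_n\log n})$. By (3.10), the second sum is eventually $O(h_n^{-s}\log n)$. The third is $O(nh_n^{s+1})$. These three orders coincide, and (3.5) completes the proof. □

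*Proof of Theorem 2.2.* Part (i) follows from Lemma 3.3 and (3.1) on letting $\eta\downarrow0$.

By (i) and (3.5), it remains to construct $(Y_k)$ with
$$[D_n^Y]_b\le(\lambda+o(1))\sigma\quad\text{almost surely},\tag{3.12}$$
along a subsequence for (ii), and along all $n$ for (iii). From here on $b$ stands for $\bar fb_n$, which also satisfies (2.3).

*Part (iii).* Let $n_j=\lfloor e^{\sqrt j}\rfloor$, so that $n_{j+1}-n_j\asymp n_j/\log n_j$, and fix a large $j_0$. Put $\psi_j=0$ for $j\le j_0$, and $\psi_j=\Psi_{n_j}(M_{0,n_j})$ for $j>j_0$. Generate the $Y_k$ successively, with $q_k=1$ for $k\le n_{j_0}$ and
$$q_k=1+\frac{\psi_j'-\psi_{j-1}'}{n_{j+1}-n_j},\qquad n_j<k\le n_{j+1},\quad j\ge j_0.$$
By (3.8), $q_k-1$ is of type $(CK^{-3},\rho)$, with $K$ and $\rho$ evaluated at $n_j$. The constant $CK^{-3}$ is as small as we wish if $j_0$ is large. Also $\sum_{k\le n_j}q_k=n_j+\psi_{j-1}'$, so Lemma 3.6 applies at $n_j$. Its error probabilities are summable in $j$.

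For $n_j\le n\le n_{j+1}$, the second sum in (3.6) is a convex combination of $\psi_{j-1}$ and $\psi_j$. Since $b$ decreases with $n$,
$$[D_n^Y]_b\le\max_{i\in\{j-1,j\}}\big\{\Gamma_{n_i}(M_{0,n_i})+[M_{n_i,n}]_b\big\}.$$
By Lemma 3.5, the last term is $o(\sigma)$ almost surely. This proves (3.12).

Finally, add to all the $Y_k$, modulo one, a single independent uniform variable, and include it in $\mathcal F_0$. This makes the marginals uniform. It changes neither $[D_n^Y]_b$ nor the type of $q_k-1$. Lemma 3.4 now gives membership in $\mathcal P(f,\delta)$.

*Part (ii).* Let $\varepsilon_k$ consist of a uniform variable $\zeta_k$ on $[0,1]$ and, independently, an iid sequence of uniform points of $[0,1]\times[0,2]$. For a density $q\le2$, let $Y_k[q]$ be the abscissa of the first of these points under the graph of $q$. This is the coupling by common rejection sampling, as in [7]. The variable $Y_k[q]$ has density $q$. By conditioning on the first point under $\max(q,\tilde q)$, we get
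$$\mathbb P\{Y_k[q]\in I,\ Y_k[q]\ne Y_k[\tilde q]\}\le\int_I|q-\tilde q|+\int_0^1|q-\tilde q|\int_Iq\le3\|q-\tilde q\|_\infty|I|.\tag{3.13}$$

We describe one step of an induction. Suppose that
$$q_k^-=1+(B_k^--B_{k-1}^-)'\in[1/2,3/2],$$
where $B_k^-$ is a fixed function of $\xi_{k-1}$, is periodic in $x$, vanishes at $0$, and has a derivative bounded by a nonrandom constant. Initially $B_k^-=0$. Let $M^-$ be the martingale part for the sequence $Y_k[q_k^-]$. Since $\sum_{k\le n}q_k^-\le n+O(1)$, Lemma 3.6 applies to $M^-$.

Take $n$ large and put $\tau=\lfloor n/K\rfloor$. Call the time $k$ *marked* if $\zeta_k\le1/(Kn)$. Define
$$\psi_k=\Psi_n(M^-_{k-n,k}),\qquad U_k=\sum_{j=0}^{K^2}\psi_{k-jn}\,\mathbf 1\{\text{no mark in }(k-jn,k]\},$$
$$B_k=\frac1\tau\sum_{i=1}^\tau U_{k-i},\qquad q_k^+=q_k^-+(B_k-B_{k-1})'.$$
The function $B_k^-+B_k$ has the properties required of $B_k^-$. We have $B_k-B_{k-1}=(U_{k-1}-U_{k-1-\tau})/\tau$. So by (3.8) and $\rho^s=K^4A$, the function $q_k^+-q_k^-$ is of type $(C/K,\rho)$.

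Consider the event that there is no mark in $(-\tau,n]$ and at least one mark in $(-K^2n,-\tau]$. Its probability tends to one. On it, $U_k-U_{k-n}=\psi_k$ for $n-\tau\le k<n$. Indeed, the term of $U_k$ with index $j\ge1$ cancels the term of $U_{k-n}$ with index $j-1$, and the last term of $U_{k-n}$ vanishes. On this event (3.6) becomes, for $Y_k^+=Y_k[q_k^+]$,
$$D_n^{Y^+}=(M_{0,n}^+-M_{0,n}^-)+(B_n^--B_0^-)+\frac1\tau\sum_{k=n-\tau}^{n-1}(M_{0,n}^-+\psi_k).\tag{3.14}$$

We estimate the three terms in the seminorm $[\,\cdot\,]_b$. By (3.13) and Lemma 3.5 with $v=Cnb/K$, the first is $o_{\mathbb P}(\sigma)$. The second is $O(b)$. For the third, Lemma 3.5 with $v=2\tau b$ and a union bound give
$$\epsilon_n:=\max_{n-\tau\le k<n}[M^-_{k-n,k}-M^-_{0,n}]_b=o_{\mathbb P}(\sigma).$$
Moreover, for each such $k$,
$$[M_{0,n}^-+\psi_k]_b\le\Gamma_n(M^-_{k-n,k})+\epsilon_n\le\Gamma_n(M_{0,n}^-)+2\epsilon_n.$$
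Lemma 3.6 and (3.14) now show that $[D_n^{Y^+}]_b\le\lambda\sigma+o_{\mathbb P}(\sigma)$.

Fix a small $\delta_0\le1/2$ and let $n_0=1$. Repeating this step, we choose $n_1<n_2<\cdots$ and densities $q_k^0=1,q_k^1,q_k^2,\ldots$ with two properties. First, $q_k^l-q_k^{l-1}$ is of type $(\delta_02^{-l}/n_{l-1},\rho_l)$ for some $\rho_l\le1$. Second, at $n=n_l$ the sequence $Y_k^l=Y_k[q_k^l]$ satisfies
$$\mathbb P\{[D_n^{Y^l}]_b>(\lambda+1/l)\sigma\}\le2^{-l}.$$

Let $q_k=\lim_lq_k^l$ and $Y_k=Y_k[q_k]$. Each $q_k^l-1$ is an increment of a bounded stationary sequence. Hence $\mathbb Eq_k=1$ and $Y_k$ is uniform. By Lemma 3.4, $X_k=F^{-1}(Y_k)$ is a process (1.1) in $\mathcal P(f,\delta)$ if $\delta_0$ is small. Since $\|q_k-q_k^l\|_\infty\le2^{-l}/n_l$, inequality (3.13) gives
$$\mathbb P\{Y_k\ne Y_k^l\text{ for some }1\le k\le n_l\}\le3\cdot2^{-l}.$$
The Borel–Cantelli lemma yields (3.12) along $(n_l)$. □

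*Proof of Theorem 2.3.* We return to the setting of Lemmas 3.1–3.3, with $b=b_n$ and $R=R_n$. Suppose that $a_n\le\eta A$. For the interval $I$ in Lemma 3.2(b), relations (3.3) and (3.2) give eventually
$$D_n(I)\ge Z(I,-\eta A)-\eta\sigma\ge\big\{(1-\eta)\sqrt{2\beta\bar f}-2\eta\big\}\sigma.$$
Choose $\eta$ so small that, by (3.1), this contradicts $T_n\le\sqrt2-\eta_0$. Then eventually $T_n\le\sqrt2-\eta_0$ implies $a_n>\eta A$. In that case Lemma 3.1(b) with $v=\eta A$ gives
$$[D_n]_t\ge ntA\big(\eta/2-C\sqrt{b/t}\big),\qquad b\le t\le\theta\eta^{1/s}R.$$
Since $\sqrt n\,tA=(t/b)\sqrt{b\log n}$, this proves (2.4) for $C_2b\le t\le\theta\eta^{1/s}R$, with $C_2$ a large constant. This range is nonempty for large $n$, because $b=o(R)$. For larger $t\le R$, use monotonicity. For $b\le t\le C_2b$, use monotonicity and Theorem 2.2(i). □

## 4. Conclusion and open problems

Under independence, $\Delta_n(n^{-\beta})$ has order $\sqrt{n^{-\beta}\log n}$ for every $\beta\in(0,1)$. Among sequences satisfying (2.1), this order is minimal exactly when $\beta\ge1/(2s+1)$. The constant in (1.2) is not minimal for any $\beta<1$ and any finite $s$. For instance, when $s=1$ the least order of the Kolmogorov distance is $(\log n/n)^{2/3}$. At $b_n=n^{-1/2}$ the least constant is then $\sqrt{3/2}$.

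Theorem 2.3 recovers a restricted optimality for Stute's constant. Assume (2.1) and (2.3), and suppose that
$$\Delta_n(h_n)=O_{\rm a.s.}(\sqrt{h_n\log n}).$$
Taking $t=h_n$ in (2.4) shows that $\liminf T_n\ge\sqrt2$ almost surely. This applies whenever the bound in [14] holds at $h_n$, and it applies to the process in Theorem 2.1(ii). Thus no sequence satisfying (2.1) can both attain the optimal Kolmogorov rate and beat Stute's constant at a bandwidth satisfying (2.3). The trade-off resembles the cost of superefficiency in nonparametric estimation [1].

Three questions remain open. The stationary process in Theorem 2.2(ii) is shown to reach $\kappa$ only along a subsequence, and we do not know whether a stationary process can have $T_n\to\kappa$. We have not found the best constant in Theorem 2.1. Finally, for integer $s$, Theorem 2.1(ii) controls only the Zygmund norm. We do not know whether the same rate is attained by a stationary process whose predictive densities have uniformly bounded derivatives of order $s$.
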